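# The Size of Stable Encodings of Finite-State Automata in Recurrent Neural Networks with Noisy Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons a second-order sigmoidal recurrent network needs to encode a deterministic finite-state automaton (DFA) with $n$ states when each connection may distort its signal by $\varepsilon$. For fixed $\eta>0$ and $n^{-1/4+\eta}\le\varepsilon\le1/256$, the worst case size is $\Theta(\varepsilon^2n/\log n)$ when the network is given $\Theta(\log n/\log(1/\varepsilon))$ time steps per input symbol. For a fixed alphabet and $\varepsilon=n^{-\alpha}$ with $0<\alpha<1/4$, one step per symbol achieves the same order of size. Thus, real-time networks with $n^{1/2+o(1)}$ neurons can encode all DFAs at noise level $n^{-\alpha}$ exactly when $\alpha\ge1/4$. The construction uses only the weights $-H$, $0$ and $+H$. The lower bound allows arbitrary real weights, continuous discriminants with values in $[0,1]$, and any measurable readout. It also holds for independent uniform noise if the network only has to beat guessing by a fixed amount on every string. As a consequence, we obtain a tight relationship between network size and the total weight entering a neuron, in the corresponding parameter range.

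## 1 INTRODUCTION

A DFA with $n$ states can be programmed into a second-order network of $n+1$ sigmoidal neurons whose low and high signals stay apart forever [Omlin and Giles, 1996a, Omlin and Giles, 1996b, Carrasco et al., 2000]. The sufficient condition in [Omlin and Giles, 1996a] confines the low signals to an interval of width $O(1/n)$, and that paper asks whether a denser representation of the states exists. We study how far the size and the tolerance of such an encoding can be improved together.

Without noise, hard-limiting networks need only $O(n^{3/4})$ neurons [Alon et al., 1991], and in fact $O(\sqrt n)$ [Indyk, 1995, Horne and Hush, 1996]. The last bound is optimal under restrictions on the weights or on the state code. With noise, bounded analog networks accept only regular languages, and they accept all of them if the noise is bounded and small enough [Maass and Orponen, 1998]. Gaussian noise excludes some regular languages [Maass and Sontag, 1999], and it reduces the covering numbers of recurrent networks [Fathollah Pour and Ashtiani, 2023]. These results do not determine the number of neurons needed at a given noise level. For a small constant level, the best bounds we know of are $O(n)$, from networks of fan-in two [Horne and Hush, 1996], and about $\sqrt n$, from rounding the weights and counting.

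We prove that the answer is $\Theta(\varepsilon^2n/\log n)$ when the net input of each neuron is separately disturbed by up to $\varepsilon$ times its total incoming weight, for $n^{-1/4+\eta}\le\varepsilon\le1/256$. The construction takes $O(\log n/\log(1/\varepsilon))$ steps per symbol (theorem 3.3.1). It can be run in real time at a constant factor in size if the alphabet is fixed and $\varepsilon$ is a fixed negative power of $n$ (theorem 3.3.2). The matching lower bound holds for any polynomial number of steps per symbol and assumes nothing about how states are represented (theorem 4.4.1).

## 2 ENCODING DFA DYNAMICS UNDER NOISE

### 2.1 Finite State Automata

A DFA $M$ has an alphabet $\Sigma=\{a_1,\dots,a_m\}$ with $m\ge2$, a set of at most $n$ states, a start state, a set of accepting states and a transition function $\delta$. Its language is $L(M)$.

Throughout, $\log$ has base 2 and $n$ is sufficiently large. We fix $0<\eta<1/4$. Constants in upper bounds may depend on $\eta$, while constants in lower bounds are absolute.

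### 2.2 Recurrent Network

The network has $N$ state neurons and an initial state $S^0\in[0,1]^N$. While the one-hot input presents the symbol $a_k$, the neurons evolve by

$$S_i^{t+1}=h\Big(b_i+\sum_jW_{ijk}S_j^t+\varepsilon\Lambda_{ik}\,\xi_i^t\Big),\qquad \Lambda_{ik}=\sum_j|W_{ijk}|,\qquad h(x)=\frac1{1+e^{-x}}.\tag{1}$$

Each symbol is presented for $\tau$ consecutive steps. The network works in *real time* if $\tau=1$. A string is accepted if the output neuron satisfies $S_0>1/2$ after the last step.

Letting $\xi_i^t$ range over $[-1,1]$ is equivalent to letting every connection deliver its signal with its own error of at most $\varepsilon$. A worst case analysis of low and high signals makes the same assumption when it bounds the inputs of each neuron separately. Section 5.2 makes this precise.

### 2.3 Two Notions of Stability

We prove upper bounds for a strong notion and lower bounds for a weak one.

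**Definition 2.3.1** *A network is an $\varepsilon$-stable encoding of $M$ if it classifies every string as $M$ does, for every choice of the values $\xi_i^t\in[-1,1]$.*

Call random noise *admissible* if the $\xi_i^t$ are independent, the law of $\xi_i^t$ depends only on $i$ and the current symbol, and each law has a density bounded away from zero on $[-1/2,1/2]$. Uniform noise on $[-1,1]$ is an example.

**Definition 2.3.2** *A network tracks $M$ at level $\varepsilon$ if, for some admissible noise and some $\gamma>0$, a fixed measurable function of the final network state classifies every string correctly with probability at least $1/2+\gamma$.*

The advantage $\gamma$ may depend arbitrarily on $M$ and on the network. Every $\varepsilon$-stable encoding of $M$ tracks $M$ at level $\varepsilon$.

### 2.4 From Gates to Neurons

In the constructions, $\varepsilon\le1/256$. A *gate* has Boolean inputs, weights $\pm1$ and a real bias. It outputs 1 if its net input is positive, and 0 otherwise. Our circuits are *layered*: the inputs form layer 0, and each gate reads only the preceding layer.

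A circuit is *safe* if, on every input of the circuit, each gate of fan-in $f$ has a net input of absolute value at least $\max\{1/2,\,4\varepsilon f\}$.

**Lemma 2.4.1** *Turn a gate of a safe circuit into a neuron by multiplying its weights and bias by $H=4\ln(1/\varepsilon)$. Suppose the incoming signals are within $\varepsilon$ of their Boolean values on some input of the circuit. Then so is the output of the neuron, for all $\xi\in[-1,1]$.*

Proof: Let $x$ be the Boolean net input. The signal errors and the noise each change $Hx$ by at most $H\varepsilon f\le H|x|/4$. The argument of $h$ therefore has the sign of $x$ and absolute value at least $H/4$. Finally, $1-h(H/4)=h(-H/4)<\varepsilon$. ∎

Put $K=\lfloor1/(8\varepsilon)\rfloor$, so that $K\ge\varepsilon^{-1/2}$. The following *simple gates* satisfy the safety condition on all Boolean inputs:

(1) with bias $-1/2$, the gate $x\wedge\neg y$ and the OR of at most $K$ signals, which includes copying and the constant 0;

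(2) with bias $+1/2$, negation and the constant 1.

## 3 ANALYSIS OF THE ENCODING

The transitions for one symbol contain about $n\log n$ bits. We will store order $\varepsilon^{-2}\log^2n$ of these bits in a single safe gate.

### 3.1 Memory Gates

The next lemma supplies a small dictionary of functions from which one gate can recognize any sparse set. Its first step is a version of a known inclusion for polytopes spanned by random sign vectors [Giannopoulos and Hartzoulaki, 2002, Litvak et al., 2005]. We prove that step with the grouping idea of [Montgomery-Smith, 1990] and the usual net argument, as in [Guédon et al., 2019].

**Lemma 3.1.1** *Let $\kappa,\nu,U$ be positive integers with $U\ge2$ and $s=\kappa\nu\le U$. Put $D=\lceil3072\,\nu\ln(4U+4)\rceil$. There are $R=O(11^\kappa U\log U)$ functions $\varphi_1,\dots,\varphi_R:\{1,\dots,U\}\to\{0,1\}$ with the following property. For every set $A$ of at most $s$ points, there is a set $J$ of at most $2D$ indices such that, for all $u$,*

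$$\Big|\sum_{j\in J}\varphi_j(u)-\frac D2-\frac{D}{8\sqrt\nu}\,\mathbf 1_A(u)\Big|\le\frac{D}{32\sqrt\nu}.\tag{2}$$

Proof: Choose independent uniform vectors $\sigma_j\in\{-1,1\}^U$, and put $\varphi_j=(1+\sigma_j)/2$. Define a norm on $\mathbb R^U$ by

$$\|\mu\|_*=\max_{|A|=s}\sum_{u\in A}|\mu_u|.$$

*Step 1.* Fix $\mu$ with $\|\mu\|_*=1$, and split a maximizing set into $\kappa$ groups of size $\nu$. For a group $G$, the sum $X=\sum_{u\in G}\mu_u\sigma_j(u)$ is symmetric and satisfies $EX^4\le3(EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,

$$X\ge\frac{\|\mu_G\|_2}2\ge\frac{\|\mu_G\|_1}{2\sqrt\nu}.$$

The sum over the coordinates outside all groups is nonnegative with probability at least $1/2$. By independence,

$$P\Big(\langle\mu,\sigma_j\rangle\ge\frac1{2\sqrt\nu}\Big)\ge p:=\frac{11^{-\kappa}}2 .$$

By Chernoff's bound, this event occurs for at least $pR/2$ indices, except with probability $e^{-pR/8}$.

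The unit sphere of $\|\cdot\|_*$ has a $1/(4U\sqrt\nu)$-net with at most $(12U\sqrt\nu)^U$ points. Take $R=\lceil Cp^{-1}U\ln U\rceil$ with a large absolute constant $C$. Then $pR/2\ge D$, and the union bound over the net is less than 1. Since $\|\cdot\|_1\le U\|\cdot\|_*$, we can fix the $\sigma_j$ so that every $\mu\in\mathbb R^U$ satisfies

$$\langle\mu,\sigma_j\rangle\ge\frac{\|\mu\|_*}{4\sqrt\nu}\quad\text{for at least $D$ indices $j$.}\tag{3}$$

*Step 2.* Consider the compact convex set

$$\mathcal K=\Big\{\sum_j\lambda_j\sigma_j:\ 0\le\lambda_j\le1,\ \sum_j\lambda_j=D\Big\}.$$

Let $|A|\le s$. For every $\mu$ we have $\langle\mu,\mathbf 1_A\rangle\le\|\mu\|_*$. By (3), the maximum of $\langle\mu,\cdot\rangle$ on $\mathcal K$ is therefore at least its value at $D\mathbf 1_A/(4\sqrt\nu)$. No hyperplane separates this point from $\mathcal K$, so it belongs to $\mathcal K$. Its coefficients satisfy

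$$\sum_j\lambda_j\varphi_j(u)=\frac D2+\frac D{8\sqrt\nu}\mathbf 1_A(u).$$

*Step 3.* Put each $j$ into $J$ independently with probability $\lambda_j$. Each of the $U+1$ quantities $|J|$ and $\sum_{j\in J}\varphi_j(u)$ is a sum of independent Bernoulli variables, and each has mean at most $D$. By Bernstein's inequality, it deviates from its mean by more than $D/(32\sqrt\nu)$ with probability at most $2e^{-D/(3072\nu)}$. These probabilities add up to at most $1/2$, so a suitable $J$ exists. ∎

From now on, $\nu=\lfloor(256\varepsilon)^{-2}\rfloor=\Theta(\varepsilon^{-2})$. The *memory gate* for $A$ adds the signals $\varphi_j(u)$ for $j\in J$ and has bias $-D/2-D/(16\sqrt\nu)$. By (2), it computes $\mathbf 1_A(u)$. Its net input has absolute value at least

$$\frac D{32\sqrt\nu}\ge\max\{1/2,\ 8\varepsilon D\}.\tag{4}$$

Its fan-in is at most $2D$, so it satisfies the safety condition. Its bias does not depend on $A$.

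### 3.2 Storing a Transition Table

The dictionary must itself be computed safely. We compute it from its own restrictions to smaller subcubes. The division of a table into blocks which share precomputed functions follows classical circuit synthesis [Lupanov, 1973].

**Lemma 3.2.1** *There is a constant $C_1\ge1$ such that the following holds for large $\ell$ and $2^{-(1/4-\eta)\ell}\le\varepsilon\le1/256$. Every map from $\ell$ bits to at most $\ell+1$ bits has a safe circuit with $O(\varepsilon^22^\ell/\ell)$ gates, fan-in $O(\ell/\varepsilon^2)$ and depth at most $C_1\ell/\log(1/\varepsilon)$. The outputs are OR gates in the last layer. The biases take three values, which do not depend on the map.*

Proof: Put

$$\kappa=\lfloor\eta\ell/2\rfloor,\qquad B=2^\kappa,\qquad s=\kappa\nu=\Theta(\ell/\varepsilon^2),\qquad\Delta=\lceil\ell/\log K\rceil.$$

Then $\Delta\le\ell$ and $\Delta=O(\ell/\log(1/\varepsilon))$. Let $U=2^\lambda$ be the power of two with $sB\le U<2sB$. Since $s\le\ell\,2^{(1/2-2\eta)\ell}$, for large $\ell$ we have

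$$\ell^4\le B,\qquad s^2B^6\le\ell^2\,2^{(1-\eta)\ell}\le2^\ell.\tag{5}$$

In particular, $\lambda\le\ell$. Apply lemma 3.1.1 to the set $\{0,1\}^\lambda$. As $11<2^{3.5}$, the dictionary has $R=O(sB^{4.5}\ell)$ functions. We must show that $O(2^\ell/s)$ gates suffice.

*Basic components.* Every layer from layer 1 on carries copies of the input bits and their negations. The OR of $p\le2^\ell$ signals from one layer is computed by a tree of depth exactly $\Delta$ with at most $p+\Delta$ simple gates.

For $0\le i\le\lambda$, say that a layer *holds the dictionary for $i$ bits* if it contains the $R$ signals $\varphi_j(u0^{\lambda-i})$, where $u$ consists of the first $i$ input bits. The dictionary for 0 bits consists of constants. We place it in layer $\Delta$.

*Lookup.* Suppose that layer $e\ge\Delta$ holds the dictionary for $i$ bits. Let $f(u,v)$ be a function of the first $i'\ge i$ input bits, where $|u|=i$, and suppose that $f$ has $Y$ possible values. We compute the $Y$ indicators $[f=y]$ in layer $e+\Delta+2$.

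For each string $v_0$ of length $i'-i$, compute $[v\ne v_0]$ in layer $e+1$ as an OR of literals. For each pair $(v_0,y)$, divide the set $\{u:f(u,v_0)=y\}$ into as few pieces of size at most $s$ as possible. There are at most $2^{i'}/s+2^{i'-i}Y$ pieces altogether.

For each piece $A$, a memory gate in layer $e+1$ computes $[u\in A]$. A simple gate in layer $e+2$ then computes $[u\in A]\wedge\neg[v\ne v_0]$. One OR tree for each $y$ collects the results. The number of gates used is

$$O\big(2^{i'}/s+2^{i'-i}(Y+\ell)+Y\ell\big).\tag{6}$$

*Building the dictionary.* Pass from $i$ bits to $i'=\min\{i+\kappa,\lambda\}$ bits by $R$ parallel lookups with $Y=2$. By (6), each costs $O(U/s+B\ell)=O(B\ell)$ gates. After $\lceil\lambda/\kappa\rceil=O(1)$ stages we have the dictionary for $\lambda$ bits. By (5), the total cost is

$$O(RB\ell)=O(sB^{5.5}\ell^2)=O(sB^6)=O(2^\ell/s).$$

*Reading the table.* Divide the output bits into $O(1)$ groups of at most $\kappa$ bits. For each group, perform one lookup with $i=\lambda$, $i'=\ell$ and $Y\le B$. Since $U\ge sB$, the cost (6) is $O(2^\ell/s)$. Each output bit is then an OR of at most $B$ indicators, which takes $O(\ell B)$ further gates in all.

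The depth is $O(\Delta)$, so the copies of the literals take $O(\ell^2)$ gates. The fan-in is at most $\max\{2D,K\}=O(\ell/\varepsilon^2)$. ∎

By appending layers of copies, we can increase the depth to any prescribed value that is $O(\ell)$. By (5), this preserves the size bound.

### 3.3 Network Stability

**Theorem 3.3.1** *Let $n^{-1/4+\eta}\le\varepsilon\le1/256$. Every DFA with $n$ states and $m$ symbols has an $\varepsilon$-stable encoding with*

$$N=O\Big(\frac{\varepsilon^2n}{\log n}\Big),\qquad\tau=O\Big(\frac{\log n}{\log(1/\varepsilon)}\Big).$$

*The network has $O(mn)$ nonzero weights, all equal to $\pm H$ with $H=4\ln(1/\varepsilon)$. The constants do not depend on $m$.*

Proof: Name the states by strings of $\ell=\lceil\log n\rceil$ bits. For each symbol $a_k$, lemma 3.2.1 gives a circuit which maps the name of $q$ to the name and the acceptance bit of $\delta(q,a_k)$. Pad these circuits to the common depth $\tau=\lfloor C_1\ell/\log(1/\varepsilon)\rfloor$.

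The network consists of a register of $\ell$ neurons, the output neuron, and one pool of $O(\varepsilon^2n/\log n)$ neurons for each of the three bias values. The weights with third index $k$ wire the circuit for $a_k$, scaled by $H$. Its interior gates are distinct neurons from the appropriate pools. Its first layer reads the register, and its last layer consists of the register and the output neuron. All other weights with index $k$ are zero. Initially, the register and the output neuron hold the name and the acceptance bit of the start state.

Suppose that the register is within $\varepsilon$ of the name of $q$ when the presentation of $a_k$ begins. By lemma 2.4.1 and induction, layer $j$ is within $\varepsilon$ of its correct value after $j$ steps. The values of the other layers at that moment are irrelevant, because layer $j+1$ reads only layer $j$. After $\tau$ steps, the register and the output neuron represent $\delta(q,a_k)$ to within $\varepsilon$. Induction on the string proves stability.

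For each symbol, the number of nonzero weights is at most $N\cdot O(\ell/\varepsilon^2)=O(n)$. ∎

To work in real time, we evaluate the circuit in advance on all possible continuations of the input. Look-ahead is a standard method for pipelining automata [Lin and Messerschmitt, 1991]. Here the second-order weights discard the wrong continuations without any delay.

**Theorem 3.3.2** *There is a constant $C_2$ such that, for $n^{-1/4+\eta}\le\varepsilon\le m^{-C_2}$, every DFA with $n$ states and $m$ symbols has a real-time $\varepsilon$-stable encoding with weights in $\{-H,0,+H\}$ and*

$$N=O\Big(\frac{\varepsilon^2n}{\log n}\cdot m^{C_2\log n/\log(1/\varepsilon)}\Big).$$

Proof: Add a blank symbol $\#$ which fixes every state. Encode the symbols of $\Sigma\cup\{\#\}$ with $\lceil\log(m+1)\rceil\le2\log m$ bits each. Put

$$\ell_0=\lceil\log n\rceil,\qquad d=\Big\lceil\frac{2C_1\ell_0}{\log(1/\varepsilon)}\Big\rceil.$$

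If $C_2$ is large enough, then $\varepsilon\le1/256$, and a word of length $d$ takes at most $\ell_0$ bits.

Consider the map which sends a state $q$ and a word $w\in(\Sigma\cup\{\#\})^d$ to the name and the acceptance bit of $\delta(q,w)$. It has between $\ell_0$ and $2\ell_0$ input bits. Lemma 3.2.1 gives it a safe circuit of depth $d$ with $O(m^{2d}\varepsilon^2n/\log n)$ gates.

Create a neuron $(G,v)$ for every gate $G$ and every $v\in\Sigma^{d-j}$, where $j$ is the layer of $G$. The neurons of layer $d$ are the register and the output neuron. Also create two constant neurons, one low and one high, for each bit position of $w$.

On symbol $a$, the neuron $(G,v)$ uses the weights and bias of $G$, scaled by $H$, and takes its inputs as follows:

(1) If $G$ reads a gate $G'$, then $(G,v)$ reads $(G',av)$.

(2) If $G$ reads a bit of $q$, then $(G,v)$ reads that bit of the register.

(3) If $G$ reads a bit of $w$, then $(G,v)$ reads the constant neuron which holds that bit of $av$.

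Let $x_1x_2\cdots$ be the input, and let $q(t)$ be the DFA state after $t$ symbols. For $t\le0$, put $x_t=\#$ and let $q(t)$ be the start state. We claim that at time $t$, each neuron $(G,v)$ of layer $j$ is within $\varepsilon$ of the value of $G$ on the input

$$\big(q(t-j),\ x_{t-j+1}\cdots x_t\,v\big).\tag{7}$$

Choose $S^0$ so that the claim holds at time 0, and assume it at time $t$. For $j=d$, it says that the register and the output neuron represent $q(t)$. Rules (2) and (3), with lemma 2.4.1, then give the claim for layer 1 at time $t+1$.

For $j\ge2$, the input (7) for $(G',x_{t+1}v)$ at time $t$ equals the input (7) for $(G,v)$ at time $t+1$. Rule (1) and lemma 2.4.1 complete the induction. The network has $O(m^{3d}\varepsilon^2n/\log n)$ neurons, as required. ∎

## 4 WORST CASE ANALYSIS

### 4.1 Preliminaries

In this section the alphabet is $\{0,1\}$, and networks may be more general than (1). Each neuron may have its own continuous discriminant $h_i:\mathbb R\to[0,1]$. Biases may depend on the symbol, which includes first-order networks. The scale $\Lambda_{ik}$ may be any number at least $\sum_j|W_{ijk}|$.

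There is a probability vector $p_{ik}\in\mathbb R^{2N}$ with

$$\sum_jW_{ijk}S_j=\Lambda_{ik}\langle p_{ik},(S,-S)\rangle.$$

To obtain it, normalize the positive and negative parts of the weights, and divide any remaining mass equally between $S_0$ and $-S_0$. Put $\psi_{ik}(x)=h_i(b_{ik}+\Lambda_{ik}x)$, and let $\psi_k$ act coordinatewise.

We describe the network by its vector $u\in\mathbb R^N$ of normalized net inputs. If the previous step had symbol $k'$, then $S=\psi_{k'}(u)$. A step with symbol $k$ takes $u$ to

$$u'=\Phi_{k'k}(u)+\varepsilon\xi,\qquad\Phi_{k'k}(u)_i=\big\langle p_{ik},(\psi_{k'}(u),-\psi_{k'}(u))\big\rangle.\tag{8}$$

The maps $\Phi_{k'k}$ are continuous, with values in $[-1,1]^N$.

We now define the hard DFAs. Let $r$ be the largest even integer with $6r\le n$. Let $\Pi$ be the set of fixed-point-free involutions of $\mathbb Z_r$. Since $|\Pi|\ge(r/2)!$,

$$\log|\Pi|=\Omega(n\log n).\tag{9}$$

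For $\pi\in\Pi$, three instructions act on pairs $(x,y)\in\mathbb Z_r\times\{0,1\}$. Instruction $\mathsf a$ adds 1 to $x$. Instruction $\mathsf b$ replaces $x$ by $\pi(x)$. Instruction $\mathsf c$ flips $y$ if $x=0$.

Write $\mathsf a=00$, $\mathsf b=01$ and $\mathsf c=10$, and let $11$ do nothing. Remembering an unfinished instruction gives a binary DFA $M_\pi$ with $6r$ states. It starts at $(0,0)$ and accepts when $y=1$.

For $0\le i,j<r$, define the *test*

$$v_{ij}=\mathsf a^i\,\mathsf b\,\mathsf a^{r-j}\,\mathsf c\,\mathsf a^j\,\mathsf b\,\mathsf a^{r-i}.$$

A test has $4r+6$ symbols and ends in 0. Started at $x=0$, it returns to $x=0$, and it flips $y$ exactly when $\pi(i)=j$.

A *test string* is a possibly empty concatenation of tests. Its *parity* $\chi_\pi$ is the number of its tests with $\pi(i)=j$, modulo 2. Thus $M_\pi$ accepts a test string exactly when its parity is 1. Whenever we start a test string from a vector $u$, we take the previous symbol to be 0.

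### 4.2 From Random Noise to Worst Case Noise

Let $0<\varepsilon\le1$. Let $\Gamma$ be the set of multiples of $\varepsilon/8$ in $[-1,1]$, so that $|\Gamma|\le17/\varepsilon$. *Rounding* means rounding toward zero to an element of $\Gamma$.

A *grid run* is a sequence of points of $\Gamma^N$ in which each step $g\to g'$ satisfies

$$\|g'-\Phi_{k'k}(g)\|_\infty\le3\varepsilon/8$$

for the symbols $k',k$ of that step. A point $g\in\Gamma^N$ is *faithful* for $\pi$ if grid runs from $g$ on test strings of different parity never end at the same point.

The next proof is a signed form of the Doeblin argument used in [Maass and Sontag, 1999].

**Lemma 4.2.1** *A network which tracks $M_\pi$ at level $\varepsilon$ has a faithful point for $\pi$.*

Proof: By continuity, there is $0<\rho\le\varepsilon/16$ such that

$$\|\Phi_{k'k}(u)-\Phi_{k'k}(g)\|_\infty\le\varepsilon/16$$

whenever $g\in\Gamma^N$ and $\|u-g\|_\infty\le\rho$. Let $\omega_g$ be the uniform distribution on the cube of radius $\rho$ about $g$.

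In (8), the vector $u'$ has a density bounded away from zero on the cube of radius $\varepsilon/2$ about $\Phi_{k'k}(u)$. Hence there is $0<\beta\le1$ with two properties:

(1) From any $u$, the law of $u'$ is at least $\beta\omega_g$, where $g$ is the rounding of $\Phi_{k'k}(u)$.

(2) If $g\to g'$ is a step of a grid run and $u$ lies in the support of $\omega_g$, then the law of $u'$ is at least $\beta\omega_{g'}$.

Let $V$ consist of the $r^2$ tests and the empty word. For bounded measurable $f$, define

$$(Tf)(u)=E\big[(-1)^{\chi_\pi(v)}f(u_v)\big],$$

where $v$ is uniform in $V$ and $u_v$ is the random vector reached from $u$ by reading $v$. The operator $T$ has norm at most 1 in the supremum norm. Its powers are given by the same formula, with $v$ a concatenation of independent elements of $V$.

Suppose that no point is faithful. From each $g$, two test strings of opposite parity then have grid runs to a common point. There are finitely many $g$. By padding with empty words, we may assume that all these strings consist of the same number $j$ of elements of $V$.

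Now start at any $u$ and first read $v_{00}$. By (1) and (2), the resulting law is at least a fixed positive multiple of some $\omega_g$. Continue with either of the two strings chosen for $g$. By (2), both final laws are at least $\beta'\omega_{g'}$ for the same $g'$, where $\beta'=\beta^{(j+1)(4r+6)\tau}$. These two contributions to $(T^{j+1}f)(u)$ have opposite signs and cancel. Therefore

$$\|T^{j+1}\|\le1-2\beta'|V|^{-(j+1)}<1,$$

and $\|T^J\|\to0$ as $J\to\infty$.

Let $f(u)=-1$ if the readout accepts $\psi_0(u)$, and $f(u)=1$ otherwise. Start the network in its initial state, and feed it $v_{00}$ followed by $J$ random elements of $V$. The expectation of $(-1)^{\chi_\pi}f$ at the end is at least $2\gamma$, because the network tracks $M_\pi$. It is also at most $\|T^J\|$. For large $J$ this is a contradiction. ∎

### 4.3 Simplified Models of a Network

Suppose that every $M_\pi$ is tracked at level $\varepsilon$ by some network with $N$ neurons and $\tau$ steps per symbol. For each $\pi$, fix such a network, with data $p^\pi_{ik}$ and $\psi^\pi_{ik}$, and fix a faithful point $g^\pi$.

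A *model* consists of a starting point $\hat g\in\Gamma^N$, tables $\hat\psi_{ik}:\Gamma\to\Gamma$, and nonnegative vectors $\hat p_{ik}\in\mathbb R^{2N}$ of sum at most 1. It runs deterministically on $\Gamma^N$. In each step it forms

$$y=(\hat\psi_{k'}(u),-\hat\psi_{k'}(u))$$

and sets $u_i'$ to the rounding of $\langle\hat p_{ik},y\rangle$. The model *errs for $\pi$* on a string if, at some step of its run and for some $i$,

$$|\langle p^\pi_{ik}-\hat p_{ik},\,y\rangle|>\varepsilon/8.\tag{10}$$

For $z\in\{0,1\}^{r\times r}$, let $w(z)$ be the concatenation, in a fixed order, of the tests $v_{ij}$ with $z_{ij}=1$. A model *fits* $\pi$ if the following conditions hold:

(1) Its starting point is $g^\pi$.

(2) Its tables are the roundings of the functions $\psi^\pi_{ik}$ on $\Gamma$.

(3) It errs for $\pi$ on $w(z)$ for at most one tenth of all $z$.

A model contains no readout, so it need not determine $\pi$. However, its state is too small to serve many involutions at once.

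**Lemma 4.3.1** *A model fits at most $|\Gamma|^{2N}$ involutions.*

Proof: Let $z$ be uniform, and let $Z\in\Gamma^N$ be the final state of the model on $w(z)$. Suppose that the model fits $\pi$.

If the model does not err, its run is a grid run of the network for $\pi$. Indeed, the tables, the vectors $\hat p_{ik}$ and the final rounding each contribute an error of at most $\varepsilon/8$ in a step. Since $g^\pi$ is faithful, some function of $Z$ equals $\chi_\pi(w(z))$ with probability at least $9/10$.

The parity $\chi_\pi(w(z))=\sum_iz_{i,\pi(i)}$ is a linear form over $\mathbb F_2$, and distinct involutions give distinct forms. Among the forms of the fitted involutions, choose a maximal linearly independent subset, of size $d$. The values of these forms are $d$ independent uniform bits.

By Fano's inequality, each of these bits has conditional entropy less than $1/2$ given $Z$. Hence $d\le N\log|\Gamma|+d/2$. The span of the forms therefore has $2^d\le|\Gamma|^{2N}$ elements. ∎

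We next show that some model fits many involutions. We use multiplicative weight updates [Littlestone, 1988]. Describing an object by the few occasions on which a learner must be corrected is an idea found in [Aaronson, 2005, Hardt and Rothblum, 2010]. It suits recurrent networks because the vectors $y$ may depend on all earlier approximations.

**Lemma 4.3.2** *Some model fits a fraction at least*

$$\exp\big(-O(N\varepsilon^{-2}\log(2N)\log(Nn\tau))\big)$$

*of the involutions in $\Pi$.*

Proof: There are at most $|\Gamma|^{N+2N|\Gamma|}=\exp(O(N\varepsilon^{-2}))$ choices of a starting point and tables. Let $P\subseteq\Pi$ be a largest class of involutions with the same $g^\pi$ and the same rounded tables. Give the model these data, and start with uniform probability vectors $\hat p_{ik}$.

While the model fits fewer than half of the members of $P$, perform the following round.

The model errs on at least $1/20$ of the pairs $(\pi,z)$ with $\pi\in P$. Fix $z$ on which it errs for at least $1/20$ of $P$. Its run on $w(z)$ does not depend on $\pi$ and has at most $L=r^2(4r+6)\tau$ steps. Hence there are a step, a neuron $i$ and a sign $\sigma$ such that

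$$\langle p^\pi_{ik}-\hat p_{ik},\,\sigma y\rangle>\theta:=\varepsilon/8\tag{11}$$

for at least a fraction $1/(40NL)$ of $P$. Here $k$ and $y$ belong to that step.

Keep only these involutions in $P$. Multiply coordinate $j$ of $\hat p_{ik}$ by $e^{\theta\sigma y_j}$, for every $j$, and renormalize. This ends the round.

To bound the number of rounds, we use the relative entropy $\mathrm{KL}$ with natural logarithms. For each remaining $\pi$, the round decreases $\mathrm{KL}(p^\pi_{ik}\|\hat p_{ik})$ by

$$\theta\langle p^\pi_{ik},\sigma y\rangle-\ln\sum_j(\hat p_{ik})_j\,e^{\theta\sigma y_j}\ \ge\ \theta\langle p^\pi_{ik}-\hat p_{ik},\sigma y\rangle-\frac{\theta^2}2\ >\ \frac{\varepsilon^2}{128}.$$

The first inequality is Hoeffding's lemma for $|y_j|\le1$, and the second follows from (11).

The sum of the $2N$ relative entropies is nonnegative and is initially at most $2N\ln(2N)$. The set $P$ never becomes empty. There are therefore at most $256N\varepsilon^{-2}\ln(2N)$ rounds. Each retains at least a fraction $1/(40NL)$ of $P$, and the final model fits at least half of what remains. Since $L=O(n^3\tau)$, the lemma follows. ∎

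### 4.4 Minimum Network Size

**Theorem 4.4.1** *There is an absolute constant $c>0$ with the following property. For all large $n$, all $0<\varepsilon\le1$ and all $\tau\ge1$, there is a binary DFA with at most $n$ states such that every network which tracks it at level $\varepsilon$, with $\tau$ steps per symbol, has*

$$N\ge c\,\frac{\varepsilon^2n}{\log(n\tau)}.$$

*This holds for arbitrary real weights and arbitrary continuous discriminants with values in $[0,1]$.*

Proof: Suppose that every $M_\pi$ can be tracked with at most $N$ neurons. We may assume $N\le n$, and we add idle neurons so that all networks have exactly $N$. Lemmas 4.3.1 and 4.3.2 give

$$\log|\Pi|\le2N\log|\Gamma|+O\big(N\varepsilon^{-2}\log(2N)\log(Nn\tau)\big)=O\big(N\varepsilon^{-2}\log n\,\log(n\tau)\big).$$

The theorem follows from (9). ∎

**Corollary 4.4.1** *For $n^{-1/4+\eta}\le\varepsilon\le1/256$, the size in theorem 3.3.1 is optimal up to a constant factor. This remains true among all networks which merely track the DFA and take at most $n$ steps per symbol.*

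## 5 SCALING ISSUES

### 5.1 The Critical Noise Level

Let $N_m(n,\varepsilon)$ be the least size which suffices for real-time $\varepsilon$-stable encodings, in the architecture (1), of all DFAs with $n$ states and $m$ symbols.

**Theorem 5.1.1** *For fixed $m\ge2$ and $\alpha>0$,*

$$N_m(n,n^{-\alpha})=\begin{cases}\Theta(n^{1-2\alpha}/\log n)&\text{if }\alpha<1/4,\\ n^{1/2+o(1)}&\text{if }\alpha\ge1/4.\end{cases}$$

*The implied constants may depend on $m$ and $\alpha$.*

Proof: For $\alpha<1/4$, apply theorem 3.3.2 with $\eta=1/4-\alpha$. The factor $m^{C_2/\alpha}$ is constant. Theorem 4.4.1 gives the lower bound, since additional symbols can be ignored.

For $\alpha\ge1/4$, the upper bound follows from the first case, because stability at one noise level implies stability at all lower levels.

The remaining lower bound is the familiar count of weights [Indyk, 1995, Horne and Hush, 1996], which we adapt to our setting. Round every entry of $p^\pi_{ik}$ down to a multiple of $\varepsilon/(16N)$. Together with $g^\pi$ and the rounded tables, this gives a model which never errs for $\pi$.

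For the sigmoid, a rounded table is determined by the signs of $b+\Lambda x-h^{-1}(y)$ for $x\in\Gamma$ and $y\in\Gamma\cap(0,1)$. These are at most $|\Gamma|^2$ affine functions of $(b,\Lambda)\in\mathbb R^2$, so only $O(|\Gamma|^4)$ tables occur. Thus $\exp(O(N^2\log(2N/\varepsilon)))$ models fit all of $\Pi$.

Lemma 4.3.1 and (9) now give $N^2\log(2N/\varepsilon)=\Omega(n\log n)$. For $\varepsilon=n^{-\alpha}$, this implies $N=\Omega(\sqrt n)$. ∎

### 5.2 Intervals of Low and High Signals

Stability proofs for noise-free networks commonly exhibit invariant intervals for the low and high signals. For $0<\phi<1/2$, a *box* is a product of $N$ intervals, each equal to $[0,\phi]$ or $[1-\phi,1]$.

Say that a noise-free real-time network has *signal tolerance* $\phi$ if there is a family of boxes with two properties. One of its boxes contains $S^0$, and every symbol maps each box of the family into a box of the family.

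**Corollary 5.2.1** *Some binary DFA with at most $n$ states requires $\Omega(\phi^2n/\log n)$ neurons in every encoding with signal tolerance $\phi$. This order is attained for all DFAs over a fixed alphabet when $\phi=n^{-\alpha}$ with fixed $0<\alpha<1/4$.*

Proof: Compose $h$ with a continuous map of $[0,1]$ into itself which sends $[0,\phi]$ to $\phi/2$ and $[1-\phi,1]$ to $1-\phi/2$. Start the new network at the center of the initial box, and put $\varepsilon=\phi/2$.

At the center of a box, the noisy net input of each neuron equals its noise-free net input at some point of that box. Hence the new network visits the centers of the boxes visited by the original network. It is therefore $\varepsilon$-stable, and theorem 4.4.1 applies.

For the upper bound, use theorem 3.3.2 with $\varepsilon=\phi$. Take the boxes at the Boolean patterns described by (7). By lemma 2.4.1, this family is invariant. ∎

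In particular, a representation with signal intervals of constant width can save at most a factor $O(\log n)$ over one neuron per state, in the worst case.

### 5.3 Weight Strength

Finally, suppose that the noise has a fixed amplitude: the term $\varepsilon\Lambda_{ik}\xi_i^t$ in (1) is replaced by $\xi_i^t\in[-1,1]$. Large weights can overcome such noise. We therefore bound the total weight strength of each neuron by $\sum_j|W_{ijk}|\le\Lambda$ for all $i$ and $k$.

**Theorem 5.3.1** *Let $256\le\Lambda\le n^{1/4-\eta}$. Under noise of amplitude 1, every DFA with $n$ states has an error-free encoding with total weight strength at most $\Lambda$, with $\tau=O(\log n/\log\Lambda)$ and with*

$$N=O\Big(\frac n{\Lambda^2\log n}\Big).$$

*This size is optimal up to a constant factor among encodings with $\tau\le n$. For a fixed alphabet and $\Lambda=n^\alpha$ with fixed $0<\alpha<1/4$, the same order is attained in real time.*

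Proof: Put $\varepsilon=1/\Lambda$. The lower bound is theorem 4.4.1 with all scales $\Lambda_{ik}$ equal to $\Lambda$, as permitted in section 4.1.

For the upper bound, we change the way in which the circuits of lemma 3.2.1 become neurons. Scale the simple gates by 8 and the memory gates by $\Lambda/(2D)$. Each then has total weight at most $\Lambda$. By (4) and the definition of simple gates, its Boolean net input has absolute value at least 4.

Signal errors of size $\varepsilon$ change the net input by at most 1, and so does the noise. The output is thus within $h(-2)<1/4$ of its Boolean value.

After every layer, insert a layer of copy gates scaled by $4(1+\ln\Lambda)\le\Lambda$. Their noisy net inputs have the correct sign and absolute value at least $\ln\Lambda$. They therefore restore the signals to accuracy $\varepsilon$. Use this scale also for the constant neurons of theorem 3.3.2.

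The size and depth of the circuits have doubled, and there are now four bias values. The proofs of theorems 3.3.1 and 3.3.2 apply with larger constants. ∎

## 6 CONCLUSION

We have determined the worst case size of a stable DFA encoding with noisy connections. For $n^{-1/4+\eta}\le\varepsilon\le1/256$, it is $\Theta(\varepsilon^2n/\log n)$ when $\Theta(\log n/\log(1/\varepsilon))$ steps per symbol are available. Over a fixed alphabet, the same order is attained in real time when $\varepsilon=n^{-\alpha}$ with $0<\alpha<1/4$. The networks of theorem 3.3.1 keep the weight alphabet $\{-H,0,+H\}$ and the $O(mn)$ programmed weights of [Omlin and Giles, 1996a]. Real weights, other continuous discriminants and more elaborate readouts improve their size by at most a constant factor.

Several questions remain open. For a sufficiently small constant $\varepsilon$, a fixed alphabet and one step per symbol, our bounds are $\Omega(n/\log n)$ and $n^{1+O(1/\log(1/\varepsilon))}$, and they do not match. At $\varepsilon=n^{-1/4}$ we have determined only the exponent. The dictionary of lemma 3.1.1 comes from a probabilistic argument, and an explicit one would be of interest. Finally, the lower bound uses noise that acts separately on each receiving neuron. It does not cover a single perturbation of the state vector which all neurons see alike, except for the interval encodings of section 5.2.

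## References

[Aaronson, 2005] Aaronson, S. (2005). Limitations of quantum advice and one-way communication. *Theory of Computing*, 1:1–28.

[Alon et al., 1991] Alon, N., Dewdney, A., and Ott, T. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

[Carrasco et al., 2000] Carrasco, R., Forcada, M., Valdés-Muñoz, M., and Ñeco, R. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9):2129–2174.

[Fathollah Pour and Ashtiani, 2023] Fathollah Pour, A. and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. arXiv:2305.18423.

[Giannopoulos and Hartzoulaki, 2002] Giannopoulos, A. and Hartzoulaki, M. (2002). Random spaces generated by vertices of the cube. *Discrete and Computational Geometry*, 28:255–273.

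[Guédon et al., 2019] Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S., and Rauhut, H. (2019). On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258.

[Hardt and Rothblum, 2010] Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *Proceedings of FOCS 2010*, pages 61–70.

[Horne and Hush, 1996] Horne, B. and Hush, D. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252.

[Indyk, 1995] Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS 1995*, LNCS 900, pages 337–348.

[Lin and Messerschmitt, 1991] Lin, H.-D. and Messerschmitt, D. (1991). Finite state machine has unlimited concurrency. *IEEE Transactions on Circuits and Systems*, 38(5):465–475.

[Littlestone, 1988] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

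[Litvak et al., 2005] Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195:491–523.

[Lupanov, 1973] Lupanov, O. (1973). On the synthesis of circuits of threshold elements (in Russian). *Problemy Kibernetiki*, 26:109–140.

[Maass and Orponen, 1998] Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10(5):1071–1095.

[Maass and Sontag, 1999] Maass, W. and Sontag, E. (1999). Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11(3):771–782.

[Montgomery-Smith, 1990] Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522.

[Omlin and Giles, 1996a] Omlin, C. and Giles, C. (1996a). Stable encoding of large finite-state automata in recurrent neural networks with sigmoid discriminants. *Neural Computation*, 8(4):675–696.

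[Omlin and Giles, 1996b] Omlin, C. and Giles, C. (1996b). Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43(6):937–972.
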